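\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fS}{\mathfrak{S}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[The Coarsest Lattice under Changes of Variables]{The Coarsest Lattice of a Discrete Multidimensional System under Changes of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
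Pal and Shankar showed that the equations of a linear system on $\Z^n$ come from a unique coarsest sublattice. That sublattice depends on the variables in which the system is written. This paper allows any chosen subset of the variables to be changed. Over every field, there is then a unique coarsest sublattice from which some number of copies of the system is locally isomorphic to an extension. It is determined by explicit ideals of minors, and it is computable if the field is. The theorem of Pal and Shankar is the case in which no variable may be changed. In general, neither the copies nor the localisation can be omitted. When all variables may be changed and the field is algebraically closed, both can be omitted for all systems with $d$-dimensional characteristic variety exactly when $n=1$ or $d=0$. If moreover the characteristic is zero, both can be omitted for all controllable systems exactly when $n\leqslant 2$.
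\end{abstract}

\maketitle

\section{introduction}

This paper concerns the effect of a change of variables on the domain of definition of an $n$-D system. Such a system consists of the solutions $f=(f_1,\ldots,f_k)$ on $\Z^n$ of finitely many linear difference equations with constant coefficients; the $f_i$ are its \emph{attributes}. It is an \emph{extension} from a sublattice $S$ if it can be defined by equations each of which involves a single coset of $S$. It then falls apart into independent copies of a system on $S$, one for each coset. Pal and Shankar \cite[Theorem 6.1]{ps} proved that there is a unique coarsest such $S$, and proposed it as a measure of the complexity of the system.

Their lattice, however, depends on the choice of attributes. For their example
\[ f(x)+f(x+2)-f(x+4)=0 \]
it is $2\Z$. The usual first order form of this equation has the attributes $f_i(x)=f(x+i-1)$, $1\leqslant i\leqslant 4$. It obeys the law $f_2(x)=f_1(x+1)$, and its lattice is all of $\Z$. In the same way, every nonzero $n$-D system can be rewritten so that its lattice is $\Z^n$. One would like to recover the coarse lattice from any of these descriptions. Is there a coarsest lattice once changes of variables are allowed, and how is it found?

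We fix $m$ of the $k$ attributes, where $0\leqslant m\leqslant k$, and allow the rest to be changed. Two systems are \emph{isomorphic} if they are related by mutually inverse matrices of difference operators that preserve the fixed attributes. They are \emph{locally isomorphic} if, at each point of the frequency domain, this can be done by rational matrices with no pole at that point. Our main result, Theorem 5.1, holds over every field and for all $n$ and $m$. It produces a sublattice $\Lambda$ such that
\[
\begin{array}{c}\text{some number of copies of the system is}\\ \text{locally isomorphic to an extension from } S\end{array}
\quad\Longleftrightarrow\quad S\supset\Lambda .
\]
The number of copies can be taken to be the order of the torsion subgroup of $\Z^n/S$. For $m=k$ this is the theorem of \cite{ps}. For $m=0$ it gives a lattice that does not depend on the attributes at all. We give a formula for $\Lambda$, and an algorithm when the field is computable. We also identify $\Lambda$ by its symmetries, with no condition on its rank or on the characteristic; the Galois criterion of \cite{ps} needs both kinds of condition.

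The equivalence in this theorem cannot be tightened by dropping either the copies or the word `locally'. It can be tightened for special classes of systems. Let $m=0$, let the field be algebraically closed, and let $d$ be the dimension of the characteristic variety. Consider the sublattices from which the system itself is isomorphic to an extension. Theorem 6.1 shows that the following hold for all systems with given $n$ and $d$ precisely in the stated ranges.
\begin{itemize}
\item There is a coarsest one, and it is $\Lambda$: \ $\min(d,n-1)=0$.
\item Finitely many of them suffice, in that every other contains one of these: \ $\min(d,n-1)\leqslant1$.
\item There is a coarsest one among those that are direct summands of $\Z^n$: \ $\min(d,n-1)\leqslant2$.
\end{itemize}
Theorem 7.1 gives the corresponding ranges for controllable systems in characteristic zero.

The closest earlier work is \cite{ps}. For $k=1$ its lattice is the controller subgroup of an ideal in a group ring \cite[Chapter 8]{pa}. The sequel \cite{sh} studies symmetric solutions, and free extensions of subshifts \cite{ra} are the nonlinear counterpart of extensions; in both, the variables are held fixed. Gradings that exist only up to isomorphism have been studied for simple modules \cite{bl} and over artinian rings \cite{du}. Our test for local isomorphism combines a theorem of Auslander \cite{bo} with a lifting argument of Guralnick \cite{gu}. Our examples adapt two classical phenomena: the Schur multiplier obstruction of Clifford theory (compare \cite{bl}), and modules over Laurent rings that are locally but not globally extended \cite{bm,sw}. We know of no earlier form of Theorem 5.1 for $m<k$, or of Theorems 6.1 and 7.1.

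Section 2 fixes notation and recalls the lattice of \cite{ps}, and Section 3 treats local isomorphism. In Section 4 we construct $\Lambda$ and determine the symmetries of a system. Section 5 contains the main theorem and the examples that delimit it. Sections 6 and 7 apply it to isomorphism, first according to the degree of autonomy and then for controllable systems.

\section{sublattices and the laws of a system}

Let $F$ be a field, $\LL=\Z^n$ with $n\geqslant1$, and $A=F[\LL]=F[\sigma_1^{\pm1},\ldots,\sigma_n^{\pm1}]$. We write $\sigma^x$ for the monomial of $x\in\LL$. A submodule $P\subset A^k$ of laws defines the system $\Hom_A(M,F^{\LL})$, where $M=A^k/P$. By Oberst's duality \cite{ob}, difference operators between systems correspond to homomorphisms between their modules, in the opposite direction. The attribute $f_i$ corresponds to the class in $M$ of the basis vector $e_i$. We therefore work with modules, and record the fixed attributes as follows. An \emph{affine algebra} is a finitely generated commutative $F$-algebra.

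\begin{definition}
A \emph{marked module} over an affine algebra $B$ is a finitely generated $B$-module $X$ with a list of elements $w_1,\ldots,w_m$, $m\geqslant0$, called its marks. Isomorphisms, written $\simeq$, must respect the lists. We write $X\sim Y$, and call $X$ and $Y$ \emph{locally isomorphic}, if $X_\fm\simeq Y_\fm$ for every maximal ideal $\fm$ of $B$. The direct sum $X^r$ has the $rm$ marks of its summands. A base change $B'\otimes_BX$ has the marks $1\otimes w_i$.
\end{definition}

A sublattice $S$ is a subgroup of $\LL$, and a smaller sublattice is called coarser. It is \emph{primitive} if $\LL/S$ is torsion free. The smallest primitive sublattice containing $S$ is denoted $\bar S$. The ring $A$ is free over $A_S=F[S]$, and the \emph{extension} of an $A_S$-module $N$ is $N^e=A\otimes_{A_S}N$.

\begin{definition}
The sublattice $S$ \emph{carries} the marked $A$-module $M$ if $M^r\sim N^e$ for some $r\geqslant1$ and some marked $A_S$-module $N$.
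\end{definition}

A \emph{character} is a homomorphism $g:\LL\to R^\times$, where $R$ is an affine algebra. It defines the $R$-algebra automorphism $\alpha_g$ of $R[\LL]$ with $\alpha_g(\sigma^x)=g(x)\sigma^x$. We write $g^*M$ for the base change of $M$ along $\alpha_g:A\to R[\LL]$, and $M_R$ for its base change along the inclusion. Every sublattice $S$ is the kernel of a character, namely the canonical map $u_S:\LL\to F[\LL/S]^\times$.

The support of an element of $A^k$ is the set of basis vectors $\sigma^xe_i$ that occur in it. Call a nonzero $p\in P$ \emph{minimal} if no nonzero element of $P$ has strictly smaller support. Let $\lambda(P)$ be the sublattice generated by the differences of exponents that occur in one and the same minimal element. Part (i) of the next lemma says that this is the lattice of \cite{ps}. We include a proof because we need part (ii).

\begin{lemma}
Let $P\subset A^k$ be a submodule.

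(i) $P$ is generated by elements of $A_S^k$ if and only if $S\supset\lambda(P)$.

(ii) For a character $g$, the sets $\alpha_g(P)$ and $P$ generate the same submodule of $R[\LL]^k$ if and only if $g(\lambda(P))=1$.
\end{lemma}
\noindent Proof: The minimal elements span $P$, by induction on the size of the support. Each is a monomial times an element of $P\cap A_{\lambda(P)}^k$. This proves `if' in both parts.

Let $p$ be minimal. The elements of $P$ supported inside the support of $p$ form the line $Fp$, so those of $R\otimes_FP$ form $Rp$. If $\alpha_g(p)\in R\otimes_FP$, then $\alpha_g(p)\in Rp$, and $g$ is constant on the exponents of $p$. This proves (ii). Taking $g=u_S$ proves (i). \hfill$\square$

\section{local isomorphism}

In this section we express local isomorphism by dimensions. We use Auslander's theorem (see \cite{bo}): finite dimensional left modules $X,Y$ over a finite dimensional algebra are isomorphic if $\dim\Hom(X,V)=\dim\Hom(Y,V)$ for all finite dimensional $V$. As $\Hom(X,W^*)=(W\otimes X)^*$, it suffices equally that $\dim W\otimes X=\dim W\otimes Y$ for all finite dimensional right modules $W$. The passage to local rings below follows \cite{gu}.

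\begin{lemma}
Let $\Gamma$ be a finite dimensional $F$-algebra, $B$ an affine algebra, and $X,Y$ finitely generated left modules over $\Delta=\Gamma\otimes_FB$. The following are equivalent.

(a) $X_\fm\simeq Y_\fm$ for every maximal ideal $\fm$ of $B$.

(b) $\dim_FW\otimes_\Delta X=\dim_FW\otimes_\Delta Y$ for every finite dimensional right $\Delta$-module $W$.

(c) Given finitely many maximal ideals of $B$, some homomorphism $X\to Y$ is an isomorphism at each of them.
\end{lemma}
\noindent Proof: Clearly (c) implies (a), and (a) implies (b) because $W$ is the direct sum of its localisations. Assume (b), and let $\fa$ be the product of the given ideals. By Auslander's theorem, $X/\fa^jX\simeq Y/\fa^jY$ for all $j$.

A presentation of $X$ identifies $\Hom_\Delta(X,Y)$ with the kernel of a $B$-linear map $\partial:Y^s\to Y^t$. By the Artin--Rees lemma, $\fa^jY^t\cap\partial(Y^s)\subset\fa\,\partial(Y^s)$ for some $j\geqslant1$. The isomorphism modulo $\fa^j$ is given by some $y\in Y^s$ with $\partial y\in\fa^jY^t$. Hence $y$ can be moved into the kernel of $\partial$ by adding an element of $\fa Y^s$. The resulting map $X\to Y$ is onto modulo $\fa$, and so is onto at each given ideal. By symmetry there is such a map $Y\to X$. A surjective endomorphism of a noetherian module is bijective, and (c) follows. \hfill$\square$\medskip

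To apply this to modules with $m\geqslant1$ marks, let $\Gamma$ be the path algebra of the quiver with two vertices and $m$ arrows from the first to the second. To a marked $B$-module $X$ we attach the $\Gamma\otimes B$-module $\widetilde X=B\oplus X$, in which the $i$-th arrow sends $b\in B$ to $bw_i$. An isomorphism $\widetilde X\to\widetilde Y$ consists of a unit $c$ and an isomorphism $\phi:X\to Y$ that sends each mark of $X$ to $c$ times the corresponding mark of $Y$. Then $c^{-1}\phi$ respects the marks. The same holds over every localisation of $B$. Thus $X\sim Y$ if and only if $\widetilde X,\widetilde Y$ satisfy the conditions of Lemma 3.1. For $m=0$ we put $\Gamma=F$ and $\widetilde X=X$.

Suppose that $B'$ is a $B$-algebra which is free with basis $b_1,\ldots,b_r$. For a marked $B'$-module $X$, let $X|_B$ be the underlying $B$-module with the marks $b_iw_j$. Then
\begin{equation}
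(B'\otimes_BZ)|_B\simeq Z^r
\end{equation}
for every marked $B$-module $Z$.

\begin{lemma}
Let $X,Y$ be marked modules over an affine algebra.

(i) The relation $X\sim Y$ is preserved by base change.

(ii) If $X^r\sim Y^r$ for some $r\geqslant1$, then $X\sim Y$.

(iii) If $X\sim Y$ after extension of scalars to an algebraic closure $\bar F$, then $X\sim Y$.

(iv) If $X\sim Y$ over $B'$, with $B'$ as above, then $X|_B\sim Y|_B$.
\end{lemma}
\noindent Proof: Part (i) is clear. In (ii), the modules $\widetilde X^r$ and $\widetilde Y^r$ are locally isomorphic, so (ii) and (iii) both follow from condition (b) of Lemma 3.1. For (iv), apply condition (c) to the finitely many maximal ideals of $B'$ above a maximal ideal $\fm$ of $B$. This gives an isomorphism of marked modules over $B'\otimes_BB_\fm$, and it respects the marks $b_iw_j$. \hfill$\square$

\section{a galois criterion in arbitrary rank}

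We now attach a sublattice to a marked $A$-module $M$, and show that it determines the symmetries of $M$ up to local isomorphism.

Suppose first that $F$ is algebraically closed. Choose a matrix
\[ D=\sum_{x\in\LL}D_x\sigma^x \]
whose rows present $\widetilde M$ as a left $\Gamma\otimes A$-module, the $D_x$ being $t\times s$ matrices over $\Gamma$. Let $W$ be a finite dimensional right $\Gamma\otimes A$-module. Right multiplication by $D_x\sigma^x$ is an $F$-linear map $W^t\to W^s$; let $D_{W,x}$ be its matrix. Put
\[ D_W=\sum_{x\in\LL}D_{W,x}\,\sigma^x . \]
This is a matrix over $A$, and we write $I_j(D_W)$ for the ideal of its $j\times j$ minors. When $m=0$, the matrix $D_W$ is obtained from the equations of the system by the substitution $\sigma_i\mapsto\sigma_iX_i$, where $X_1,\ldots,X_n$ are commuting invertible matrices over $F$.

\begin{definition}
$\Lambda(M)=\sum_{W,j}\lambda\bigl(I_j(D_W)\bigr)$. Over an arbitrary field, $\Lambda(M)$ is defined after extending scalars to $\bar F$.
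\end{definition}

Since $\LL$ is noetherian, finitely many terms of the sum suffice. The next theorem shows in particular that the sum does not depend on $D$.

\begin{theorem}
Let $F$ be any field and $M$ a marked $A$-module. For every affine algebra $R$ and every character $g:\LL\to R^\times$,
\[ g^*M\sim M_R\quad\Longleftrightarrow\quad g(\Lambda(M))=1 . \]
\end{theorem}
\noindent Proof: By Lemma 3.2 we may assume that $F$ is algebraically closed. Write $\Lambda=\Lambda(M)$. The module $g^*\widetilde M$ is presented over $\Gamma\otimes R[\LL]$ by $\sum g(x)D_x\sigma^x$.

Suppose that $g^*M\sim M_R$, and fix $W$. Let $V$ be a finite dimensional $R[\LL]$-module. Make $V\otimes_FW$ a right $\Gamma\otimes R[\LL]$-module, with $R$ acting on $V$, $\Gamma$ on $W$, and $\LL$ on both. Then
\[ (V\otimes_FW)\otimes_{\Gamma\otimes R[\LL]}g^*\widetilde M\ \simeq\ V\otimes_{R[\LL]}\operatorname{coker}\alpha_g(D_W), \]
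since both sides are the cokernel of $\sum_x(g(x)\sigma^x)|_V\otimes D_{W,x}$. The same holds for the trivial character, and by hypothesis the two left hand sides have equal dimension. By Lemma 3.1, the cokernels of $\alpha_g(D_W)$ and $D_W$ over $R[\LL]$ are locally isomorphic. They therefore have the same Fitting ideals, that is, $\alpha_g(I_j(D_W))$ and $I_j(D_W)$ generate the same ideal for every $j$. Lemma 2.1(ii) now gives $g(\Lambda)=1$.

Conversely, suppose that $g(\Lambda)=1$. A finite dimensional $\Gamma\otimes R[\LL]$-module is a direct sum of modules over algebras $R'\otimes\Delta$. Here $R'$ is a finite dimensional local quotient of $R$, and $\Delta=\Gamma\otimes A/\fa$ for an ideal $\fa$ of finite codimension. By Lemma 3.1 we may thus assume that $R$ is local, of finite dimension $\nu$, with maximal ideal $\fn$. Let $A$ act on $g^*\widetilde M$ through the inclusion $A\subset R[\LL]$, and put
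\[ X=g^*\widetilde M/\fa\,g^*\widetilde M,\qquad Z=\widetilde M/\fa\widetilde M . \]
It suffices to prove that $X\simeq R\otimes_FZ$ over $R\otimes\Delta$.

Let $W$ be a finite dimensional right $\Delta$-module, and let $h(W)=\dim W\otimes_\Delta Z$. The $R$-module $W\otimes_\Delta X$ is presented by $\sum g(x)D_{W,x}$, and $W\otimes_\Delta Z$ is presented by $\sum D_{W,x}$. These are the images of $D_W$ under the homomorphisms $\sigma^x\mapsto g(x)$ and $\sigma^x\mapsto1$, which agree on $A_\Lambda$. By Lemma 2.1(i), every $I_j(D_W)$ is generated by elements of $A_\Lambda$. So the two matrices have the same ideals of minors in $R$, each equal to $0$ or $R$. As $R$ is local, it follows that
\begin{equation}
W\otimes_\Delta X\ \text{ is a free $R$-module of rank } h(W).
\end{equation}

Put $K=\fn X$. By (2), $\dim W\otimes_\Delta(X/K)=h(W)$ for all $W$, so $X/K\simeq Z$ by Auslander's theorem. A composition series of $\fn$ gives a filtration of $K$ with $\nu-1$ factors, each a quotient of $X/K$. Hence $\dim W\otimes_\Delta K\leqslant(\nu-1)h(W)$. By (2), the image of $W\otimes_\Delta K$ in $W\otimes_\Delta X$ has dimension exactly $(\nu-1)h(W)$. The map $W\otimes_\Delta K\to W\otimes_\Delta X$ is therefore injective.

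Take $W=K^*$ and dualise. We find that $\Hom_\Delta(X,K)\to\Hom_\Delta(K,K)$ is onto. So $K$ has a $\Delta$-complement $Z'\simeq Z$ in $X$. The natural map $R\otimes_FZ'\to X$ is onto, because $\fn$ is nilpotent. It is bijective, because (2) with $W=\Delta$ gives $\dim X=\nu\dim Z$. \hfill$\square$\medskip

Thus the symmetries form the diagonalisable group scheme with character group $\LL/\Lambda(M)$. Its tangent space is given by linear equations.

\begin{corollary}
Let $m=0$, and let the rows of $D=\sum D_x\sigma^x$ present $M$. A homomorphism $\theta:\LL\to(F,+)$ vanishes on $\Lambda(M)$ if and only if there are matrices $U,V$ over $A$ with
\[ \sum\theta(x)D_x\sigma^x=UD+DV . \]
In characteristic zero, these $\theta$ form a vector space of dimension $n-\rank\Lambda(M)$.
\end{corollary}
\noindent Proof: Let $R=F[\epsilon]/(\epsilon^2)$ and $g=1+\epsilon\theta$, and denote the left hand side by $D'$. Then $g^*M$ is presented by $D+\epsilon D'$. If $U,V$ exist, this matrix equals $(1+\epsilon U)D(1+\epsilon V)$, so $g^*M\simeq M_R$.

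Conversely, suppose that $g^*M$ and $M_R$ are isomorphic at a maximal ideal. Composing with an automorphism of the localised $M$, we may assume that the isomorphism is the identity modulo $\epsilon$. It is then given by a matrix $1-\epsilon V$, and the rows of $D'-DV$ lie in the row module of $D$. So the equation is solvable at every maximal ideal, and being linear it is solvable over $A$. Now apply Theorem 4.1. \hfill$\square$

\section{the coarsest lattice that carries a system}

It remains to pass from symmetries to extensions. Given a sublattice $S$, choose a projection $\pi:\LL\to\bar S$. Let $M_\pi$ be the base change of $M$ along the induced map $A\to A_{\bar S}$. It is the module of the system formed by the trajectories that are constant along $\ker\pi$. The ring $A_{\bar S}$ is free of rank $[\bar S:S]$ over $A_S$, so $M_\pi|_{A_S}$ is a marked $A_S$-module.

\begin{lemma}
Let $R=F[\LL/S]$ and $u=u_S$.

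(i) If $M\simeq N^e$ for a marked $A_S$-module $N$, then $u^*M\simeq M_R$.

(ii) If $u^*M\simeq M_R$, then $M^{[\bar S:S]}\simeq(M_\pi|_{A_S})^e$.

\noindent Both statements also hold with $\sim$ in place of $\simeq$.
\end{lemma}
\noindent Proof: Part (i) holds because $\alpha_u$ is the identity on $A_S$. For (ii), let $B'=A\otimes_{A_S}A_{\bar S}$, which is free of rank $[\bar S:S]$ over $A$. Define $\beta:R[\LL]\to B'$ by
\[ \beta(\sigma^x)=\sigma^x\otimes1,\qquad\beta(u(x))=\sigma^{-x}\otimes\sigma^{\pi x}. \]
This is well defined, since the last expression equals $1$ for $x\in S$. We have $\beta\alpha_u(\sigma^x)=1\otimes\sigma^{\pi x}$. Base change along $\beta$ therefore turns $M_R$ into $B'\otimes_AM$, and $u^*M$ into $A\otimes_{A_S}M_\pi$. Restrict scalars to $A$ and use (1). For $\sim$, use also parts (i) and (iv) of Lemma 3.2. \hfill$\square$\medskip

We come to the main theorem.

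\begin{theorem}
Let $F$ be any field, and let $M$ be the module of an $n$-D system with any number $m\geqslant0$ of marks. For a sublattice $S\subset\LL$, the following are equivalent.

(a) $S$ carries $M$.

(b) $M^{[\bar S:S]}\sim(M_\pi|_{A_S})^e$.

(c) $S\supset\Lambda(M)$.

\noindent Thus $\Lambda(M)$ is the unique coarsest sublattice that carries $M$. It depends only on the local isomorphism class of $M$, and $\Lambda(M^r)=\Lambda(M)$ for all $r\geqslant1$.

If $M=A^k/P$ and all $k$ attributes are marked, then $\Lambda(M)=\lambda(P)$, and $M$ itself is an extension from this sublattice.
\end{theorem}
\noindent Proof: Let $R$ and $u$ be as in Lemma 5.1. If (a) holds, then $(u^*M)^r\sim M_R^r$ for some $r$, by Lemma 5.1(i). Hence $u^*M\sim M_R$ by Lemma 3.2(ii), and Theorem 4.1 gives $\Lambda(M)\subset\ker u=S$. If (c) holds, then $u^*M\sim M_R$ by Theorem 4.1, and Lemma 5.1(ii) gives (b). That (b) implies (a) is trivial. The invariance of $\Lambda$ follows, because condition (a) has the same invariance.

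Now let all attributes be marked. If $S\supset\lambda(P)$, then $M$ is an extension from $S$ by Lemma 2.1. Conversely, suppose that $M^r\sim N^e$, and let $Q\subset A_S^{rk}$ be the module of relations among the marks of $N$. By flatness, the relations among the marks of $N^e$ form $AQ$. Those among the marks of $M^r$ form $P^{\oplus r}$. These two submodules of $A^{rk}$ agree at every maximal ideal, so they are equal. Projecting to the first summand shows that $P$ is generated by elements of $A_S^k$. Hence $S\supset\lambda(P)$. \hfill$\square$\medskip

For the first order system of the introduction, with no marks, the theorem returns the lattice $2\Z$. Indeed $2\Z$ carries the module $A/(1+\sigma^2-\sigma^4)$, and the choice $W=A/(\sigma-1)$ in Definition 4.1 gives $\Lambda\supset2\Z$.

\begin{corollary}
If $F$ is a computable field, there is an algorithm that computes $\Lambda(M)$ from a presentation of the marked module $M$.
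\end{corollary}
\noindent Proof: The field $F$ has a computable algebraic closure \cite{rb}, and we work over it. Given an ideal and a finite set of monomials, Gr\"obner normal forms compute the space of elements of the ideal supported in that set. The set is the support of a minimal element exactly when this space is a line spanned by an element with full support. Running through all $W$, all $j$ and all finite sets, we can therefore list sublattices $S_1\subset S_2\subset\cdots$ whose union is $\Lambda(M)$.

In parallel, search for an index $i$ and a certificate that $u^*M\sim M_R$, where $u=u_{S_i}$ and $R=F[\LL/S_i]$. A certificate consists of finitely many elements generating the unit ideal of $R[\LL]$, together with a pair of mutually inverse isomorphisms after each element is inverted. It can be checked by Gr\"obner bases. By Theorem 4.1, a certificate exists if and only if $S_i=\Lambda(M)$. So the search halts with the correct answer. \hfill$\square$\medskip

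Part of Theorem 5.1 survives when we keep the copies but insist on a global isomorphism.

\begin{proposition}
Let $F$ be any field and $M$ a marked $A$-module. The sublattices from which some $M^r$, $r\geqslant1$, is isomorphic to an extension are closed under finite intersections. In particular, there is a unique coarsest primitive one.
\end{proposition}
\noindent Proof: Let $S_1,S_2$ be two such sublattices, and $S=S_1\cap S_2$. Replacing $M$ by a power, we may assume that $M$ is isomorphic to an extension from each. Let $H'=\LL/S_1\oplus\LL/S_2$, and regard $u_i=u_{S_i}$ as characters with values in $F[H']$. By Lemma 5.1(i), followed by base change along $\alpha_{u_2}$,
\[ (u_1u_2)^*M\simeq u_2^*M\simeq M_{F[H']} . \]
The group $H=\LL/S$ embeds diagonally in $H'$, and $u_1u_2$ is the composite of $u_S$ with this embedding. Choose a subgroup $C\subset H'$ such that $C\cap H=0$ and $H+C$ has finite index $t$. Then $F[H'/C]$ is free of rank $t$ over $F[H]$. Change the base to $F[H'/C]$ and restrict scalars to $F[H]$. By (1), $(u_S^*M)^t\simeq M_{F[H]}^t$, so Lemma 5.1(ii) applies to $M^t$.

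An intersection of primitive sublattices is primitive. Hence a primitive member of least rank is contained in every other primitive member. \hfill$\square$\medskip

The next three examples show that Theorem 5.1 fails for each of the three stricter equivalences: local isomorphism without copies, isomorphism without copies, and isomorphism with copies. In all of them $m=0$ and $F$ is algebraically closed. We fix a prime $\ell$ different from the characteristic and a primitive $\ell^2$-th root of unity $\zeta$, and put $\omega=\zeta^\ell$.

\begin{example}
Let $n=5$ and $B=F[\sigma_1^{\pm1},\sigma_2^{\pm1}]$. Let $X,Y\in GL_\ell(F)$ be the shift and clock matrices, so that $X^\ell=Y^\ell=1$ and $XY=\omega YX$. Put $M=B^\ell\oplus B^\ell$. Let $\sigma_3-1$, $\sigma_4-1$, $\sigma_5-1$ kill the second summand, and map the first to the second by $1$, $\sigma_1X$, $\sigma_2Y$ respectively.

If $v\in F^\ell$ is an eigenvector of $Y$, the vectors $(\sigma_1X)^iv$, $0\leqslant i<\ell$, form a basis of $B^\ell$. In this basis $\sigma_1X$ has entries $0,1,\sigma_1^\ell$, and $Y$ is constant. So $M$ is isomorphic to an extension from $\ell\Z\oplus\Z\oplus\Z^3$ and, by symmetry, from $\Z\oplus\ell\Z\oplus\Z^3$.

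Suppose that $M\sim N^e$ for a module $N$ on the intersection $S=\ell\Z^2\oplus\Z^3$. Let $\mathfrak p=(\sigma_3-1,\sigma_4-1,\sigma_5-1)\subset A_S$, so that $\mathfrak p^2N=0$. Put $K_0=F(\sigma_1^\ell,\sigma_2^\ell)$ and $K=F(\sigma_1,\sigma_2)$, and regard $V=N_{\mathfrak p}$ as a $K_0$-vector space. Localising at the prime $\mathfrak pA$ gives $K\otimes_{K_0}V\simeq K\otimes_BM$. Hence $V/\mathfrak pV$ has dimension $\ell$, and $\sigma_3-1$ maps it bijectively to $\mathfrak pV$. The endomorphisms $X'=(\sigma_3-1)^{-1}(\sigma_4-1)$ and $Y'=(\sigma_3-1)^{-1}(\sigma_5-1)$ of $V/\mathfrak pV$ satisfy
\[ X'^{\,\ell}=\sigma_1^\ell,\qquad Y'^{\,\ell}=\sigma_2^\ell,\qquad X'Y'=\omega Y'X' . \]
These relations define a $K_0$-algebra of dimension $\ell^2$. It is a central localisation of the domain $F\langle X',Y'\rangle/(X'Y'-\omega Y'X')$, and so is a division algebra. It has no module of dimension $\ell$, a contradiction. Thus the copies are needed.
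\end{example}

\begin{example}
Let $n=2$, $\mu=\langle\zeta\rangle$, and $O=A/\bigl((\sigma_1^{\ell^2}-1)(\sigma_2^{\ell^2}-1)\bigr)$. This is the ring of a grid formed by the lines $\sigma_1=a$ and $\sigma_2=b$, for $a,b\in\mu$. Every invertible $O$-module is free on each line. By Milnor patching \cite[\S2]{mi}, it is obtained by gluing these free modules at the nodes along a function $\phi:\mu\times\mu\to F^\times$. Call the result $M(\phi)$. The units on a line are scalar multiples of monomials. Hence $M(\phi)\simeq M(\psi)$ if and only if
\begin{equation}
\psi(a,b)=\phi(a,b)\,\gamma(a)\gamma'(b)\,b^{\,p(a)}a^{\,q(b)}
\end{equation}
for some $\gamma,\gamma':\mu\to F^\times$ and $p,q:\mu\to\Z$.

Define $s(\zeta^{i+\ell j})=j$ for $0\leqslant i,j<\ell$, and let $\phi(a,b)=\omega^{s(a)s(b)}$. The equivalent function $\phi(a,b)a^{-s(b)}=(a\omega^{-s(a)})^{-s(b)}$ depends only on $a^\ell$ and $b$. So $M(\phi)$ is pulled back from the corresponding grid for $\ell\Z\oplus\Z$, and is isomorphic to an extension from this sublattice. By symmetry, the same holds for $\Z\oplus\ell\Z$.

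Suppose that $M(\phi)\simeq N^e$ for a module $N$ on $\ell\Z^2$. By faithful flatness, $N$ is an invertible module on the grid for $\ell\Z^2$. So (3) holds for some $\psi$ that depends only on $a^\ell$ and $b^\ell$. Put
\[ \delta\psi(a,b)=\frac{\psi(a,b)\psi(1,1)}{\psi(a,1)\psi(1,b)}=\omega^{s(a)s(b)}\,b^{\,p(a)-p(1)}a^{\,q(b)-q(1)} . \]
This equals $1$ whenever $a=\omega$ or $b=\omega$. Taking $(a,b)=(\omega,\zeta)$ shows that $\ell$ divides $p(\omega)-p(1)$. Taking $(\zeta,\omega)$ shows that $\ell$ divides $q(\omega)-q(1)$. Taking $(\omega,\omega)$ then gives $\omega=1$, which is false. So this 2-D system has no coarsest lattice up to isomorphism.
\end{example}

\begin{example}
Let $n=3$, and carry out the preceding construction with coefficients in $F[\sigma_3^{\pm1}]$. Take $\phi(1,1)=\sigma_3$, and $\phi=1$ at the other nodes. The gluing matrices $\diag(\phi,\ldots,\phi)$ and $\diag(\phi^r,1,\ldots,1)$ of size $r$ differ by a product of elementary matrices, by Whitehead's lemma. This product lifts to an invertible matrix over $A/(\sigma_1^{\ell^2}-1)$. Hence $M(\phi)^r\simeq M(\phi^r)\oplus M(1)^{r-1}$, which is an extension from $\Z^2\oplus r\Z$.

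The intersection of these sublattices is $\Z^2\oplus0$. If some $M(\phi)^r$ were isomorphic to an extension from it, then it would be isomorphic to its base change $M(1)^r$ along $\sigma_3\mapsto1$. Taking determinants gives $M(\phi^r)\simeq M(1)$. By (3), in which $\gamma,\gamma'$ now take values in $F[\sigma_3^{\pm1}]^\times$, the function $\delta(\phi^r)$ would have values in $F$. But $\delta(\phi^r)(\omega,\omega)=\sigma_3^r$. Thus the localisation is needed, and Proposition 5.1 does not extend to infinite intersections.
\end{example}

\section{isomorphism and the degree of autonomy}

In this section and the next, $F$ is algebraically closed and $m=0$. Let $\fS(M)$ be the set of sublattices from which $M$ is isomorphic to an extension. It is closed under enlarging the sublattice, and by Theorem 5.1 all its members contain $\Lambda(M)$. For $M\neq0$, let $d$ be the Krull dimension of $M$. This is the dimension of the characteristic variety, and $n-d$ is the degree of autonomy discussed in \cite[Section 7]{ps}.

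We use Swan's theorem \cite{sw} that finitely generated projective modules over a Laurent polynomial ring over a field are free. The second step of the next proof is a variant of the usual argument for Green's indecomposability theorem.

\begin{proposition}
Let $M\neq0$ and $\rho=\rank\Lambda(M)$. If $\rho\leqslant n-d$ or $\rho\leqslant1$, then $\Lambda(M)\in\fS(M)$.
\end{proposition}
\noindent Proof: Write $\Lambda=\Lambda(M)$, $r=[\bar\Lambda:\Lambda]$ and $\LL=\bar\Lambda\oplus C$. Let $N=M_\pi$ for the corresponding projection, and $M_0=N\otimes_FF[C]$. Theorem 5.1, applied to $\bar\Lambda$ and to $\Lambda$, gives
\begin{equation}
M\sim M_0,\qquad M^r\sim A\otimes_{A_\Lambda}N .
\end{equation}
Suppose first that $\rho\leqslant n-d$. As $N$ has Krull dimension $d-(n-\rho)$, it is a finite dimensional vector space.

\emph{Step 1: $M\simeq M_0$.} Let $E=\End_{A_{\bar\Lambda}}(N)$, with radical $J$, so that $E/J$ is a product of matrix algebras $\mathrm{Mat}_{k_i}(F)$. We have $\End_A(M_0)=E[C]$. By (4), the right $E[C]$-module $H=\Hom_A(M_0,M)$ is free of rank one at each maximal ideal of $A$. Under Morita equivalence, the $i$-th component of $H/HJ$ thus corresponds to a projective $F[C]$-module of rank $k_i$. This module is free, by Swan's theorem. Hence $H/HJ$ is cyclic, and since $J$ is nilpotent, $H$ is generated by one element $h$. At each maximal ideal some isomorphism factors through $h$, so $h$ is onto. A surjection between locally isomorphic finitely generated modules is bijective.

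\emph{Step 2: $N$ is an extension from $\Lambda$ to $\bar\Lambda$.} As an $A_\Lambda$-module, write $N=\bigoplus N_j^{m_j}$, with the $N_j$ indecomposable and pairwise nonisomorphic. Put $N_j'=A_{\bar\Lambda}\otimes_{A_\Lambda}N_j$. Locally isomorphic finite dimensional modules are isomorphic, so base change of (4) along $\pi$ gives
\[ N^r\simeq\bigoplus_j(N_j')^{m_j}. \]
The algebra $\End(N_j)$ is local with residue field $F$. Hence $\End(N_j')=A_{\bar\Lambda}\otimes_{A_\Lambda}\End(N_j)$ is commutative modulo a nilpotent ideal, and each indecomposable summand of $N_j'$ occurs in it only once. As an $A_\Lambda$-module $N_j'$ is $N_j^r$, so distinct $N_j'$ have no common summand. By the Krull--Schmidt theorem, $r$ divides every $m_j$ and $N\simeq\bigoplus(N_j')^{m_j/r}$. Together with Step 1, this proves the first case.

The remaining case is $\rho=1$, $d=n$. Now $A_\Lambda$ is a principal ideal domain, so as an $A_\Lambda$-module $N$ is the sum of a free module and a torsion module $N'$. Let $T$ be the torsion submodule of $M$. By (4), $M/T$ is projective, hence free, and $T^r\sim N'^{\,e}$. Thus $M\simeq T\oplus A^s$ for some $s$, and $\Lambda(T)\subset\Lambda$. If $T\neq0$, it has dimension at most $n-1$, and the first case applies to it. So $\Lambda\in\fS(T)$, and therefore $\Lambda\in\fS(M)$. \hfill$\square$\medskip

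The following family supplies the remaining counterexamples.

\begin{example}
Let $\LL=\Z^2\oplus C$, and fix $a\in F\setminus\{0,1\}$. Put
\[ \xi=(\sigma_1-1)(\sigma_1-a),\qquad\eta=\sigma_2-1,\qquad I=(\xi,\eta). \]
Then $A/I=F[C]\times F[C]$, and $I/I^2$ is free over $A/I$ with basis $\xi,\eta$. For $c\in C$, the element $h_c=1+(\sigma^c-1)(\sigma_1-1)/(a-1)$ has image $(1,\sigma^c)$ in $A/I$. Define
\[ K(c)=A\cdot(h_c\xi,\eta)+I^2A^2\subset A^2,\qquad T(c)=A^2/\eta K(c). \]
The module $K(c)$ is torsion free, and $T(c)$ has dimension $n-1$. Both are extensions from $\Z^2\oplus\Z c$. We claim that
\begin{equation}
K(c)\simeq K(c')\iff T(c)\simeq T(c')\iff c'-c\in2C .
\end{equation}

Let a $2\times2$ matrix $U$ over $A$ act on rows. Comparing the coefficients of $\xi$ and $\eta$ in $I/I^2$ shows that $K(c)U\subset K(c')$ if and only if
\begin{equation}
U\equiv t\cdot\diag(h_{c'}/h_c,\,1)\pmod I\quad\text{for some }t=(t_1,t_2)\in A/I .
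\end{equation}
An isomorphism $T(c)\to T(c')$ is induced by such a $U$, and $U$ is invertible modulo $\eta$. An isomorphism $K(c)\to K(c')$ extends to the double duals, which equal $A^2$ because $I$ has height two; it too gives such a $U$. In either case $\det U$ is a scalar multiple of a monomial modulo $\eta$. By (6), $t_1^2$ and $t_2^2\sigma^{c'-c}$ are then nonzero scalar multiples of the same monomial of $F[C]$. Hence $c'-c\in2C$.

Conversely, let $c'=c+2b$ and $t=(1,\sigma^{-b})$. The matrix in (6) is then $\diag(t^{-1},t)$. It is a product of elementary matrices over $A/I$, so it lifts to some $U\in SL_2(A)$. Applying (6) to $U$ and to $U^{-1}$ gives $K(c)U=K(c')$. This proves (5).

A module extended from $\Z^2$ is isomorphic to its base change along the endomorphism of $A$ that fixes $\sigma_1,\sigma_2$ and sends $C$ to $1$. This base change takes $T(c)$ to $T(0)$. It also takes $K(c)$ to $K(0)$, because $A^2/K(c)$ is an extension of $(A/I)^2$ by $(A/I)^3$, and so is free over $F[C]$. Hence $\Z^2$ lies in neither $\fS(K(c))$ nor $\fS(T(c))$ when $c\notin2C$. We obtain two conclusions, each valid for $M=K(c)$ and for $M=T(c)$.

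(i) For $n=3$ and $c=1$, the set $\fS(M)$ contains $\Z^2\oplus3^j\Z$ for all $j\geqslant0$, but not their intersection.

(ii) For $n=4$ and $c=(1,0)$, it contains the primitive sublattices $\Z^2\oplus\Z(1,0)$ and $\Z^2\oplus\Z(1,2)$, but not their intersection.
\end{example}

Consider three forms that a coarsest lattice theorem up to isomorphism could take.
\begin{itemize}
\item[(L1)] $\fS(M)$ has a least member.
\item[(L2)] $\fS(M)$ has finitely many members such that every member contains one of them.
\item[(L3)] $\fS(M)$ has a least primitive member.
\end{itemize}

\begin{theorem}
Let $F$ be algebraically closed and $m=0$. Fix $n\geqslant1$ and $0\leqslant d\leqslant n$, and put $e=\min(d,n-1)$. Consider all nonzero $n$-D systems whose module has dimension $d$.

(i) They all satisfy (L1) if and only if $e=0$. The least member is then $\Lambda(M)$.

(ii) They all satisfy (L2) if and only if $e\leqslant1$.

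(iii) They all satisfy (L3) if and only if $e\leqslant2$.
\end{theorem}
\noindent Proof: Let $\rho=\rank\Lambda(M)$. If $\rho\leqslant n-e$, then $\rho\leqslant n-d$ or $\rho\leqslant1$. In that case $\Lambda(M)$ is the least member of $\fS(M)$, by Proposition 6.1, and all three properties hold. This covers $e=0$.

If $e\leqslant1$, the only other possibility is $\rho=n$. Then only finitely many sublattices contain $\Lambda(M)$, and (L2) holds. If $e\leqslant2$, the other possibilities have $\rho\geqslant n-1$. Then the only primitive sublattices containing $\Lambda(M)$ are $\overline{\Lambda(M)}$ and $\LL$, and (L3) holds.

For the converses, Example 5.2 violates (L1) with $(n,d)=(2,1)$. The module $T(c)$ of Example 6.1(i) violates (L2) with $(n,d)=(3,2)$. Indeed, under (L2) a single member would lie in infinitely many terms of the decreasing sequence, and so in its intersection. The module $T(c)$ of Example 6.1(ii) violates (L3) with $(n,d)=(4,3)$.

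Each failure is witnessed by members whose intersection is not a member. Such witnesses persist under three operations.

(a) Replace $M$ by $M'=M[\sigma_{n+1}^{\pm1}]$, which raises both $n$ and $d$ by one. For $S\subset\Z^n$ we have $S\in\fS(M')$ if and only if $S\in\fS(M)$, as one sees by setting $\sigma_{n+1}=1$.

(b) Let $M'$ be $M$ with $\sigma_{n+1}$ acting as the identity, which raises $n$ alone. For the same reason, $S\oplus\Z\in\fS(M')$ if and only if $S\in\fS(M)$.

(c) For a torsion module $M$, let $M'=M\oplus A$, which has dimension $n$. Then $\fS(M')=\fS(M)$, because the torsion submodule of $N^e$ is the extension of the torsion submodule of $N$.

Starting from $(e_0+1,e_0)$, these operations reach every pair $(n,d)$ with $\min(d,n-1)\geqslant e_0$. Take $e_0=1,2,3$. \hfill$\square$

\section{controllable systems}

A system is controllable exactly when its module is torsion free; see \cite[Theorem 7.1]{ps}. A nonzero controllable system has $d=n$, but in the plane it behaves better than Theorem 6.1 would suggest.

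\begin{theorem}
Let $F$ be algebraically closed of characteristic zero, and let $m=0$. Each of (L1) and (L2) holds for all controllable $n$-D systems if and only if $n\leqslant2$. In that range the least member of $\fS(M)$ is $\Lambda(M)$. Property (L3) holds for all controllable $n$-D systems if and only if $n\leqslant3$.
\end{theorem}
\noindent Proof: The negative statements follow from the modules $K(c)$ of Example 6.1 and operation (a) above, which preserves torsion freeness. Theorem 6.1 gives (L3) for $n\leqslant3$, and (L1) for $n=1$. It remains to show that $\Lambda=\Lambda(M)$ lies in $\fS(M)$ when $n=2$ and $M$ is torsion free.

The double dual of $M$ is a reflexive module over a regular ring of dimension two. It is therefore projective, and free by Swan's theorem. Thus $M\subset A^s$, and $A^s/M$ is supported on the finite set $Z$ of maximal ideals at which $M$ is not free. If $Z$ is empty there is nothing to prove, so assume that it is not. Choose $j\geqslant1$ with $\fm^jA_\fm^s\subset M_\fm$ for all $\fm\in Z$.

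Let $G=\Hom(\LL/\Lambda,F^\times)$. It acts freely on the maximal ideals of $A$, through the automorphisms $\alpha_g$. By Theorem 4.1, $\alpha_g(M)\simeq g^*M\sim M$ for $g\in G$. So $G$ preserves $Z$, and in particular is finite. Let $Z_0$ be a set of representatives of the orbits in $Z$, and put
\[ M'=\bigcap_{\fm\in Z_0}\ \bigcap_{g\in G}\alpha_g(M+\fm^jA^s). \]
This submodule of $A^s$ is $G$-invariant. The characters in $G$ separate the points of $\LL/\Lambda$, so Lemma 2.1 shows that $M'$ is an extension from $\Lambda$. It agrees with $\alpha_g(M)$ at $\alpha_g(\fm)$ for $\fm\in Z_0$, and with $A^s$ outside $Z$. Hence $M'\sim M$, and $\fm^jA_\fm^s\subset M'_\fm$ for all $\fm\in Z$.

For $\fm\in Z$, an isomorphism $M_\fm\to M'_\fm$ extends to the double duals, and so is given by some $U_\fm\in GL_s(A_\fm)$. The units of $A/\fm^j$ have $s$-th roots. After multiplying $U_\fm$ by a unit, we may thus assume that $\det U_\fm\equiv1$ modulo $\fm^j$. The group $SL_s(\prod_{\fm\in Z}A/\fm^j)$ is generated by elementary matrices. So there is a $U\in SL_s(A)$ with $U\equiv U_\fm$ modulo $\fm^j$ for all $\fm\in Z$. Then $MU$ and $M'$ agree at every maximal ideal, and $M\simeq M'$. \hfill$\square$

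\section{concluding remarks}

The lattice $\Lambda(M)$ is contained in the Pal--Shankar lattice of every description of the system that retains the marked attributes. It is always attained after passing to copies and to local isomorphism. With no marks, it is attained by an actual change of variables under the hypotheses of Proposition 6.1, and for controllable 2-D systems over an algebraically closed field of characteristic zero.

Two algorithmic questions remain. Corollary 5.1 gives no bound on the running time, and a bound on the dimension of the modules $W$ needed in Definition 4.1 would be useful. We also have no procedure that decides in general whether a given sublattice belongs to $\fS(M)$.

Pal and Shankar ask about analogues of their results for partial differential equations. For the question studied here, that case is simpler. The ring of operators is the symmetric algebra of a vector space $V$. A module is isomorphic to an extension from a subspace exactly when it is isomorphic to its base change along a projection onto that subspace. Any two subspaces are the images of commuting projections, whose product is a projection onto their intersection. Hence there is always a least such subspace. For lattices such projections need not exist, and the examples of Sections 5 and 6 show that the conclusion then fails.

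\end{document}
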